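# Leverage and the Level of Independence Tests after Gaussian Process Pre-whitening

Claude

*Autonomous unpublished manuscript*

To test whether two variables observed in space or time are independent, one can smooth each by Gaussian process regression and apply the Hilbert-Schmidt Independence Criterion (HSIC) to the residuals. Both regressions use the same locations. Do the locations leave a common trace that the test mistakes for dependence? We show that they do, through the leverages, and we determine when this matters. For Gaussian residuals, the permutation test is asymptotically valid if and only if the squared off-diagonal covariances sum to $o(n)$ and the squared deviations of the variances sum to $o(\sqrt n)$. For correctly specified Matérn fields of smoothness $\nu$ in dimension $d$, the threshold is $\nu=d/6$ at nonuniform random locations and $\nu=d/10$ at uniform ones on a torus. Below it, the false rejection rate tends to one. At nonuniform locations, studentizing or fully whitening the data removes the threshold only if one of the noises is Gaussian. Finally, we change the centering matrix of HSIC so that it annihilates power sums of the rows of the smoother. For any sub-Gaussian noise, the resulting test is asymptotically equivalent to one that sees the true noise, however slowly the regressions converge.

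Additional Key Words and Phrases: Gaussian process, kernel independence test, leverage, permutation test, causal inference

## 1. INTRODUCTION

Autocorrelated variables often look dependent when they are not. Flaxman et al. [2015] proposed a general remedy: regress each variable on location with a Gaussian process (GP), and test the residuals with HSIC. They argue that, because the regression is consistent, the correlation among the residuals vanishes in the limit.

Correlation is only one of the ways in which residuals differ from an iid sample. A smoother follows an isolated observation more closely than one in a crowd, so the distribution of a residual depends on where it was taken. Two variables measured at the same places inherit the same pattern.

*Example 1.1.* Half of the observations come from locations visited once, and half from locations visited twice. Each of $X$ and $Y$ is a standard normal location effect plus standard normal noise, with all terms independent. Under the true GP model, a residual has variance $1/2$ at a location of the first kind and $2/3$ at one of the second. The two residual vectors are independent, but they tend to be large in the same places. Theorem 4.4 shows that HSIC then rejects with probability tending to one at every level. On the raw data, its statistic stays bounded in probability.

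The regression in this example is not consistent. We show that the same failure occurs for consistent regressions, find the point at which it begins, and remove it.

## 2. CONTRIBUTIONS

### 2.1. Approach

We write the residual cross-covariance operator as its value at the true noise, plus a deterministic shift, plus a negligible error. Studying the shift gives three results.

(1) **A characterization.** For Gaussian residuals, Theorem 4.4 gives necessary and sufficient conditions both for validity and for rejection with probability tending to one.

(2) **Sharp thresholds.** Theorems 4.5 and 4.7 locate the transition for Matérn fields, and show when the usual rescalings of residuals help.

(3) **A test that needs no rate.** Theorem 4.8 shows that, after a change of centering matrix, consistency alone is enough. The new matrix depends only on the smoother. There is no sample splitting, and the noise distribution is not estimated.

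### 2.2. Related Work

Mooij et al. [2016] prove that residual HSIC is a consistent estimate, which does not control the level of a test. Sen and Sen [2014] give a null distribution for residuals against covariates in linear models of fixed dimension, and Wornbard et al. [2026] debias that statistic for nonparametric regression. Chwialkowski and Gretton [2014] calibrate HSIC for mixing time series without pre-whitening.

The standard guarantee for tests based on two residual vectors asks that the product of the mean squared regression errors be $o(1/n)$ [Shah and Peters 2020]. Recent work keeps conditions of this kind [Ai and Niu 2026; Tang et al. 2026]. For two Matérn fields of smoothness $\nu$, the condition is $\nu>d/2$. Higher-order methods reach Hölder smoothness $d/4$ for the expected conditional covariance [Robins et al. 2008]. These results allow the rough parts of the two regression functions to be aligned. We assume, as in the motivating example of Flaxman et al., that the rough parts are independent processes. Under that assumption we reach every $\nu>0$, with a test consistent against all forms of dependence between the noises.

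Several ingredients have clear precedents. Unequal residual variances and studentization are classical [Cook and Weisberg 1982]. Mammen [1996] showed that the empirical distribution of residuals is biased in large linear models, and our first-order term (9) is an analogue of his. Pauwels et al. [2018] found the relation between population leverage and sampling density in Lemma 4.6; we include a proof to cover all $\nu>0$ and the empirical leverages. Regressing kernel features on covariates goes back at least to Zhang et al. [2011], and canceling successive Taylor terms recalls the higher-order orthogonality of Mackey et al. [2018]. To our knowledge, the characterization, the thresholds, and the centering by power sums are new.

## 3. BACKGROUND

### 3.1. Gaussian Process Residuals

Fix locations $s_1,\dots,s_n$ and a kernel $k$ with Gram matrix $K$ and reproducing kernel Hilbert space $\mathcal H$. The locations may also be values of a conditioning variable. After absorbing the working noise variance into $k$, the smoother, residuals, and leverages are

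$$S=K(K+I)^{-1},\qquad r=(I-S)X,\qquad h_i=S_{ii},\qquad \bar h=\operatorname{tr}S/n .$$

We have $0\preceq S\preceq I$ and $(I-S)K(I-S)=S-S^2$. Our model is $X=m+f+\epsilon$, under three assumptions.

**Smooth Trend.** The vector $m$ lists the values of a function whose $\mathcal H$-norm is bounded in $n$.

**Gaussian Field.** We have $f\sim\mathcal N(0,\tau K)$ for a fixed $\tau\ge0$.

**Additive Noise.** The $\epsilon_i$ are iid and independent of $f$. Their law is fixed and sub-Gaussian, with mean zero and, by a choice of units, variance one.

A prime always marks the corresponding object for $Y$. The null hypothesis is that $(f,\epsilon)$ and $(f',\epsilon')$ are independent. The trends may coincide. The covariance is correctly specified when $\tau=1$, and then $\operatorname{Cov}(r)=I-S$.

Throughout, $c,C>0$ denote constants that do not depend on $n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

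### 3.2. Hilbert-Schmidt Independence Criterion

We use HSIC [Gretton et al. 2008] with Gaussian kernels of fixed bandwidths $\ell,\ell'$. The feature $\phi(x)$ is the function $t\mapsto e^{\mathrm itx}$. It lies in the real Hilbert space $\mathcal F$ of Hermitian functions in $L^2(\omega)$, where $\omega=\mathcal N(0,\ell^{-2})$. Features have norm one, and $\phi$ is Lipschitz.

For $U\in\mathcal F^n$, $U'\in\mathcal F'^n$, and a symmetric matrix $A$, put

$$[U,U']_A=\frac1{\sqrt n}\sum_{i,j}A_{ij}\,U_i\otimes U'_j,\qquad |U|^2=\sum_i\|U_i\|^2,\qquad G(U)_{ij}=\mathbf E\langle U_i,U_j\rangle .$$

If $A$ is a projection, then $\|[U,U']_A\|\le n^{-1/2}|AU||AU'|$. If $U$ and $U'$ are independent, expanding the square gives

$$\mathbf E\|[U,U']_A\|^2=n^{-1}\operatorname{tr}\big(G(U)\,A\,G(U')\,A\big).\tag{1}$$

A *centering* is an orthogonal projection $\Pi$ that depends only on the design and satisfies $\Pi\mathbf 1=0$. With $P,P'$ the Gram matrices of the residuals, define

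$$T_\Pi=\|[\phi(r),\phi'(r')]_\Pi\|^2=n^{-1}\operatorname{tr}(P\Pi P'\Pi).$$

The choice $H=I-\mathbf 1\mathbf 1^\top/n$ gives $n$ times the usual HSIC estimate. Averaging over a uniform permutation $\sigma$ gives

$$\mathbf E_\sigma\|[U,U'_\sigma]_H\|^2=\frac{|HU|^2|HU'|^2}{n(n-1)}.\tag{2}$$

Let $\hat c_\alpha$ be the $(1-\alpha)$ quantile of the permutation distribution of $T_H$. By (2), $\hat c_\alpha\le2/\alpha$. The test with centering $\Pi$ rejects when $T_\Pi>\hat c_\alpha$. The *standard test* uses $\Pi=H$, and the *oracle test* is the standard test applied to $\epsilon,\epsilon'$.

A test is *valid* if its null rejection probability has limit superior at most $\alpha$. It is *exact* if that probability tends to $\alpha$, and it *collapses* if that probability tends to one. Each property is required for every $\alpha\in(0,1)$.

### 3.3. Probabilistic Tools

**Efron-Stein Inequality** [Boucheron et al. 2013, Theorem 3.1]. If $F$ is a function of independent variables and $F^{(j)}$ is a function of all but the $j$th, then $\operatorname{Var}F\le\sum_j\mathbf E|F-F^{(j)}|^2$.

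**Combinatorial Central Limit Theorem** [Hoeffding 1951]. If uniformly bounded arrays $d_{ij}$ have zero row and column sums and $n^{-2}\sum d_{ij}^2\to v$, then $n^{-1/2}\sum_i d_{i\sigma(i)}\Rightarrow\mathcal N(0,v)$.

**Covariance Concentration** [Rudelson 1999; Oliveira 2010]. Let $z_1,\dots,z_n$ be iid in a separable Hilbert space, with $\|z_j\|^2\le\eta$ and $n\mathbf E[z_1\otimes z_1]\preceq I$. If $\eta\log n\to0$, then $\sum_j(z_j\otimes z_j-\mathbf E[z_j\otimes z_j])\to0$ in operator norm, in probability.

## 4. THEORETICAL DEVELOPMENT

### 4.1. Expanding the Residual Statistic

Put $e_i=\phi(\epsilon_i)-\mathbf E\phi(\epsilon_i)$ and $Z_n=[e,e']_I$. Under the null, $Z_n$ converges in law to a centered Gaussian $Z$ with covariance $\operatorname{Cov}(e_1)\otimes\operatorname{Cov}(e'_1)$. The distribution function of $\|Z\|^2$ is continuous and strictly increasing on $[0,\infty)$. Let $c_\alpha$ be its $(1-\alpha)$ quantile.

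LEMMA 4.1. *If $n^{-1}\sum_i\phi(r_i)\to\mathbf E\phi(\epsilon_1)$ in probability, and likewise for $r'$, then $\hat c_\alpha\to c_\alpha$ in probability.*

PROOF. Pass to a subsequence on which the convergence is almost sure. By Lévy's continuity theorem, the empirical laws of the residuals converge weakly to the noise laws. Project the features on the first $J$ principal axes of $e_1$ and of $e'_1$. The combinatorial central limit theorem and the Cramér-Wold device show that the projected permutation statistic converges in law to the corresponding projection of $Z$. By (2), the discarded part has a limiting mean square that vanishes as $J\to\infty$. □

LEMMA 4.2. *Let $x=M\zeta$, where $\|M\|\le C$ and the $\zeta_j$ are independent, with mean zero, variance one, and bounded fourth moments. Then $\|G(\phi(x)-\mathbf E\phi(x))\|\le C$.*

PROOF. Fix $t$ and a unit vector $v\in\mathbb R^n$. Set

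$$F=\sum_iv_ie^{\mathrm itx_i},\qquad F_j=\sum_iv_iM_{ij}e^{\mathrm itx_i},\qquad w_j=\sum_i|v_i|M_{ij}^2 .$$

Then $\sum_j|F_j|^2\le\|M\|^2$. The matrix $(M_{ij}^2)$ has row and column sums at most $\|M\|^2$, so $\sum_jw_j^2\le\|M\|^4$. Let a superscript $(j)$ mean that $\zeta_j$ is set to zero. By Taylor's theorem,

$$|F-F^{(j)}|\le|t\zeta_j||F_j^{(j)}|+\tfrac12t^2\zeta_j^2w_j,\qquad |F_j^{(j)}|\le|F_j|+|t\zeta_j|w_j .$$

Since $F_j^{(j)}$ is independent of $\zeta_j$, the Efron-Stein inequality gives $\operatorname{Var}F\le C(t^2+t^4)$. Integrate against $\omega$. □

PROPOSITION 4.3. *Let $r=x+b$, with $x$ as in Lemma 4.2 and $b$ deterministic, $|b|\le C$. Let $\epsilon$ be an iid vector. Assume the same for $r'$, with $(x,\epsilon)$ independent of $(x',\epsilon')$. Put*

$$\Delta=x-\epsilon,\qquad\delta_i=\mathbf E\phi(x_i)-\mathbf E\phi(\epsilon_i).$$

*Then, for every centering $\Pi$ of rank $n-q$,*

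$$\mathbf E\big\|[\phi(r),\phi'(r')]_\Pi-Z_n-[\delta,\delta']_\Pi\big\|^2\le\frac Cn\big(q+\mathbf E|\Delta|^2+\mathbf E|\Delta'|^2\big).\tag{3}$$

PROOF. Write $\phi(r)=\mathbf E\phi(\epsilon)+e+\delta+D$, where

$$D=\big(\phi(x)-\mathbf E\phi(x)-e\big)+\big(\phi(r)-\phi(x)\big).$$

The first summand is constant in $i$, so $\Pi$ annihilates it. We have $G(e)\preceq I$. Lemma 4.2 and the Lipschitz property give

$$\|G(D)\|\le C,\qquad \operatorname{tr}G(D)+\operatorname{tr}G(\delta)\le C(1+\mathbf E|\Delta|^2).$$

Expand the bilinear form into nine terms, one of which is $[\delta,\delta']_\Pi$. By (1), the term $[e,e']_\Pi$ differs from $Z_n$ by at most $q/n$ in mean square. Each of the other seven pairs a factor whose $G$ has bounded operator norm (of type $e$ or $D$) with one whose $G$ obeys the trace bound (of type $\delta$ or $D$). So (1) bounds each by the right side of (3). □

We call $[\delta,\delta']_\Pi$ the *shift*. When the right side of (3) tends to zero, Lemma 4.1 applies, and we obtain three rules.

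(R1) If the shift tends to zero, the test is exact and agrees with the oracle test with probability tending to one.

(R2) If its norm tends to infinity, the test collapses.

(R3) If it tends to $w\ne0$, the rejection probability tends to $\Pr(\|Z+w\|^2>c_\alpha)>\alpha$.

The inequality in (R3) follows by expanding in principal axes, because a noncentral chi-square variable is strictly stochastically larger than a central one.

GP residuals meet the hypotheses of the proposition. Take $x=(I-S)(f+\epsilon)$ and $b=(I-S)m$. Then $MM^\top=(I-S)^2+\tau(S-S^2)$ is bounded. Also $m=K^{1/2}v$ with $|v|\le C$, so $|b|\le C$. Finally,

$$\mathbf E\Delta_i^2=(S^2)_{ii}+\tau(S-S^2)_{ii}\le Ch_i.\tag{4}$$

### 4.2. When the Standard Test Is Valid

The next theorem covers raw data as well as residuals, and it does not assume consistency.

THEOREM 4.4. *Let $r,r'$ be independent $\mathcal N(0,R)$ vectors, with $\|R\|\le C$ and $\bar R=\operatorname{tr}R/n\ge c$, and let $\ell=\ell'$. Put $V_n=\sum_i(R_{ii}-\bar R)^2$. The following are equivalent:*

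(a) *The standard test is valid.*

(b) *The standard test is exact.*

(c) *$\sum_{i\ne j}R_{ij}^2=o(n)$ and $V_n=o(\sqrt n)$.*

*Moreover, the standard test collapses if and only if $V_n/\sqrt n\to\infty$.*

For correctly specified GP residuals, $V_n=\sum_i(h_i-\bar h)^2$. Leftover autocorrelation can therefore distort the level, but only unequal leverage can cause collapse.

PROOF. Put $\mu_i=\mathbf E\phi(r_i)=e^{-R_{ii}t^2/2}$ and

$$\Gamma=G(\phi(r)-\mu),\qquad\mathcal M=HG(\mu)H,\qquad B=H\,\mathbf E[P]\,H=H\Gamma H+\mathcal M.$$

Lemma 4.2 gives $\|\Gamma\|\le C$. The function $g(v)=(1+v/\ell^2)^{-1/2}$ is bi-Lipschitz on bounded subsets of $[0,\infty)$, and

$$\langle\mu_i,1\rangle=g(R_{ii}),\qquad\Gamma_{ij}=g(R_{ii}+R_{jj}-2R_{ij})-g(R_{ii}+R_{jj}).$$

Also $\|\mathcal M\|\ge\sum_i\langle\mu_i-\bar\mu,1\rangle^2$, and $v\mapsto e^{-vt^2/2}$ is Lipschitz into $\mathcal F$. Hence

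$$cV_n\le\|\mathcal M\|\le\|\mathcal M\|_F\le\operatorname{tr}\mathcal M\le CV_n,\qquad|\Gamma_{ij}|\ge c|R_{ij}|.\tag{5}$$

We argue along subsequences, so we may assume $\bar R\to v>0$. Write $r=R^{1/2}\zeta$ with $\zeta$ standard normal, and take $\epsilon=\sqrt v\,\zeta$. If $V_n=o(n)$, then $\bar\mu\to\mathbf E\phi(\epsilon_1)$, and Lemmas 4.1 and 4.2 give $\hat c_\alpha\to c_\alpha$.

*Step 1: Collapse.* The mean of $[\phi(r),\phi(r')]_H$ has norm $\|\mathcal M\|_F/\sqrt n$. By (1), its variance is

$$n^{-1}\big(\|H\Gamma H\|_F^2+2\operatorname{tr}(\Gamma\mathcal M)\big)\le C.$$

If $V_n/\sqrt n\to\infty$, the test collapses because $\hat c_\alpha\le2/\alpha$. If $V_n/\sqrt n$ is bounded along a subsequence, so is $\mathbf ET_H$. Since $c_\alpha\to\infty$ as $\alpha\to0$, the test then does not collapse.

*Step 2: (c) implies (b).* We have

$$\mathbf E|r-\epsilon|^2=\|R^{1/2}-\sqrt vI\|_F^2\le\|R-vI\|_F^2/v=o(n).$$

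The shift has norm $\|\mathcal M\|_F/\sqrt n\to0$, so (R1) applies. Clearly (b) implies (a).

*Step 3: (a) implies (c).* By Step 1, validity forces $V_n=O(\sqrt n)$, so $\mathbf ET_H$ is bounded. The variable $\sqrt{T_H}$ is a $C$-Lipschitz function of $(\zeta,\zeta')$. Gaussian concentration therefore makes $T_H$ uniformly integrable.

Any weak limit $T_\infty$ satisfies $\Pr(T_\infty>c_\alpha)\le\alpha$ for all $\alpha$, so it is stochastically at most $\|Z\|^2$. Thus $\limsup\mathbf ET_H\le\mathbf E\|Z\|^2$. By (2) and bounded convergence, the permuted statistic $T^\sigma_H$ satisfies $\mathbf ET_H^\sigma\to\mathbf E\|Z\|^2$. On the other hand, with $a=\operatorname{tr}B/(n-1)\le2$, Equations (1) and (2) give the identity

$$\mathbf ET_H-\mathbf ET_H^\sigma=\frac{\|B\|_F^2}n-\frac{(\operatorname{tr}B)^2}{n(n-1)}=\frac{\|B-aH\|_F^2}n .$$

It follows that $\|B-aH\|_F=o(\sqrt n)$. Since $H(\Gamma-aI)H$ has bounded operator norm, (5) yields

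$$cV_n\le\|\mathcal M\|\le\|B-aH\|_F+C=o(\sqrt n).$$

Using (5) again, $\|H(\Gamma-aI)H\|_F=o(\sqrt n)$. This matrix differs from $\Gamma-aI$ by one of rank at most two and bounded norm. Hence $\sum_{i\ne j}\Gamma_{ij}^2=o(n)$, and (5) gives (c). □

### 4.3. Thresholds for Matérn Fields

A Matérn kernel of smoothness $\nu>0$ has the form $k(s,\tilde s)=\int e^{2\pi\mathrm iw\cdot(s-\tilde s)}\hat k(w)\,dw$, where

$$\hat k(w)=\kappa_0(\kappa_1+|w|^2)^{-\beta/2},\qquad\beta=2\nu+d,$$

and $\kappa_0,\kappa_1>0$ are fixed. Put $\theta=d/\beta$. We allow non-Gaussian noise and compare four kinds of residuals $r=WX$:

- *Smoothing:* $W=I-S$.
- *Leave-one-out:* $W=\operatorname{diag}(1-h_i)^{-1}(I-S)$.
- *Studentized:* $W=\operatorname{diag}(1-h_i)^{-1/2}(I-S)$.
- *Whitened:* $W=(K+I)^{-1/2}$.

THEOREM 4.5. *Let the locations be iid with a continuous, positive, nonconstant density $\varrho$ on $[0,1]^d$. Let $k,k'$ be Matérn kernels and $\tau=\tau'=1$. Apply the standard test, with the same kind of residual for both variables.*

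(a) *With smoothing or leave-one-out residuals, the test is exact if $\theta+\theta'<3/2$ and collapses if $\theta+\theta'>3/2$. At equality, its null rejection probability has a limit larger than $\alpha$.*

(b) *With studentized or whitened residuals, the same holds if neither noise is Gaussian. If at least one noise is Gaussian, the test is exact for all $\nu,\nu'$.*

For $\nu=\nu'$, the threshold is $\nu=d/6$. Whitened residuals have covariance exactly $I$, and by part (b) even this does not prevent collapse.

We first compute the leverages. Write $y_i\approx\tilde y_i$ if $n^{-1}\sum_i\|n^{1-\theta}y_i-\tilde y_i\|^2\to0$ in probability, and set

$$L(s)=\int\frac{dw}{|w|^\beta/\kappa_0+\varrho(s)}=\kappa_0^\theta\,\varrho(s)^{\theta-1}\int\frac{dw}{1+|w|^\beta}.$$

LEMMA 4.6. *We have $h_i\approx L(s_i)$, and $\max_ih_i\le Cn^{\theta-1}$ with probability tending to one.*

PROOF. On $\mathcal H$, let $\Sigma=I+n\int k_s\otimes k_s\,\varrho(s)\,ds$, where $k_s=k(s,\cdot)$. The population leverage is

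$$h^*(s)=\langle k_s,\Sigma^{-1}k_s\rangle=\sup_F\frac{F(s)^2}{\int|\hat F|^2/\hat k+n\int F^2\varrho}.$$

Put $b=n^{-1/\beta}$, so that $nb^d=n^{1-\theta}$, and fix an interior point $s$.

*Lower bound.* Take $F=v((\cdot-s)/b)$ with $\hat v=(|w|^\beta/\kappa_0+\varrho(s))^{-1}$. The numerator is $L(s)^2$. By dominated convergence, the denominator is $nb^d(L(s)+o(1))$. So $\liminf nb^dh^*(s)\ge L(s)$.

*Upper bound.* Let $\psi$ be bounded and supported where $s+by$ lies in the cube. Split $F(s)$ into $\int F(s+by)\psi(y)\,dy$ and the remainder. The Cauchy-Schwarz inequality gives

$$nb^dh^*(s)\le nb^d\int\hat k(w)|1-\hat\psi(bw)|^2dw+\int\frac{\psi(y)^2}{\varrho(s+by)}dy.\tag{6}$$

The first term is at most $\kappa_0\int|w|^{-\beta}|1-\hat\psi|^2$.

First choose $\psi$ supported in a unit cube, reflected to point into the domain, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. This gives $\sup_sh^*(s)\le Cn^{\theta-1}$.

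Next, the functional $\kappa_0\int|w|^{-\beta}|1-\hat\psi|^2+\int|\hat\psi|^2/\varrho(s)$ equals $L(s)$ at $\hat\psi=\varrho(s)\hat v$. This value can be approached by even, smooth, compactly supported $\hat\psi$ equal to one near zero. Such a $\psi$ decays rapidly. Truncating it to the domain changes $\hat\psi$ uniformly by less than any power of $b$, which is negligible in (6) because $\hat k$ is integrable. Therefore $nb^dh^*(s)\to L(s)$.

*Empirical leverages.* Put $z_i=\Sigma^{-1/2}k_{s_i}$ and $\mathcal E=\sum_j(z_j\otimes z_j-\mathbf E[z_j\otimes z_j])$. Then $\|z_i\|^2=h^*(s_i)$ and

$$h_i=\Big\langle k_{s_i},\big(I+\textstyle\sum_jk_{s_j}\otimes k_{s_j}\big)^{-1}k_{s_i}\Big\rangle=\langle z_i,(I+\mathcal E)^{-1}z_i\rangle.\tag{7}$$

Covariance concentration gives $\|\mathcal E\|=o_P(1)$, so $h_i/h^*(s_i)\to1$ uniformly in $i$. Bounded convergence completes the proof. □

PROOF OF THEOREM 4.5. Condition on the locations. With $x=W(f+\epsilon)$, write $x_i=W_{ii}\epsilon_i+\xi_i$, where $\xi_i$ is centered and independent of $\epsilon_i$. We claim that

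$$1-W_{ii}\approx a_1L(s_i),\qquad\operatorname{Var}\xi_i\approx a_2L(s_i),\tag{8}$$

and that both left sides are $O(h_i)$.

*Case 1: Rescaled residuals.* If the rescaling has exponent $-\gamma$, then $W_{ii}=(1-h_i)^{1-\gamma}$ and $\operatorname{Var}\xi_i=h_i(1-h_i)^{1-2\gamma}$. Thus $(a_1,a_2)$ is $(1,1)$ for smoothing, $(0,1)$ for leave-one-out, and $(\frac12,1)$ for studentized residuals.

*Case 2: Whitened residuals.* Here $\operatorname{Var}\xi_i=1-W_{ii}^2$. The integral formula for the inverse square root gives

$$I-W=\int_1^\infty K(K+\lambda I)^{-1}\frac{d\lambda}{\pi\lambda\sqrt{\lambda-1}},$$

an average against a probability measure. The diagonal of the integrand consists of the leverages for $k/\lambda$. These are at most $h_i$, and they are $\approx\lambda^{-\theta}L(s_i)$ by Lemma 4.6. Dominated convergence gives (8) with $a_2=2a_1>0$.

In both cases, $\|W\|$ and $\|WK^{1/2}\|$ are bounded and $\mathbf E\Delta_i^2\le Ch_i$, once $\max h_i\le1/2$. So Proposition 4.3 applies, with a right side tending to zero.

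Let $\chi$ be the characteristic function of the noise and $\dot\chi$ its derivative. Then $\mathbf Ee^{\mathrm itx_i}=\chi(W_{ii}t)\,\mathbf Ee^{\mathrm it\xi_i}$, and sub-Gaussianity gives $\mathbf E|\xi_i|^3\le Ch_i^{3/2}$. Taylor expansion yields, in $\mathcal F$,

$$\delta_i=-(1-W_{ii})\,t\dot\chi-\tfrac12\operatorname{Var}(\xi_i)\,t^2\chi+O(h_i^{3/2}).\tag{9}$$

Hence $\delta_i\approx L(s_i)u$, where $u=-a_1t\dot\chi-\frac12a_2t^2\chi$. By the law of large numbers,

$$[\delta,\delta']_H=n^{\theta+\theta'-3/2}\big(\operatorname{Cov}(L(s_1),L'(s_1))\,u\otimes u'+o_P(1)\big).$$

The covariance is positive, because $L$ and $L'$ are strictly decreasing functions of the nonconstant variable $\varrho(s_1)$.

The equation $u=0$ is a linear differential equation for $\chi$. Since the noise has variance one, it holds exactly when $a_2=2a_1$ and the noise is Gaussian. When $u$ and $u'$ are both nonzero, (R1) to (R3) give the three regimes. In the remaining case, the residuals are studentized or whitened and one noise, say $\epsilon$, is Gaussian. Then every $x_i$ is exactly standard normal, so $\delta=0$ and (R1) applies. □

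A uniform density makes $L$ constant. Random locations still form chance clusters, however, and these produce a second threshold.

THEOREM 4.7. *Let the locations be iid uniform on the torus $\mathbb R^d/\mathbb Z^d$. Let $k=k'$ have Fourier coefficients $\hat k(w)$, $w\in\mathbb Z^d$, and assume Gaussian noise and $\tau=\tau'=1$. The standard test on smoothing residuals is exact if $\nu>d/10$ and collapses if $\nu<d/10$. At equality, the limit inferior of its null rejection probability exceeds $\alpha$.*

PROOF. We show that $V_n=\sum_i(h_i-\bar h)^2$ has order $n^{3\theta-2}$. In the notation of (7), $\langle z_i,z_j\rangle=Q(s_i-s_j)$, where $Q$ has Fourier coefficients $\hat k/(1+n\hat k)$. These lie in $[0,1/n]$, and they are at least $1/(2n)$ on a cube containing order $n^\theta$ frequencies. Thus

$$\eta:=Q(0)\asymp n^{\theta-1},\qquad\int Q^2\le\eta/n,\qquad\int Q^4\asymp\eta^3/n .$$

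In the last relation, the upper bound uses $|Q|\le\eta$. The lower bound counts solutions of $w_1+w_2=w_3+w_4$ in the cube. The function $g=Q^2-\int Q^2$ therefore has mean zero, with

$$\|g\|_\infty\le\eta^2,\qquad\|g\|_1\le2\eta/n,\qquad v:=\|g\|_2^2\asymp\eta^3/n .$$

Put $g_{ij}=g(s_i-s_j)$ and $J_i=\sum_{j\ne i}g_{ij}$. As before, $\|\mathcal E\|=o_P(1)$. When $\|\mathcal E\|\le1/2$, Equation (7) gives

$$h_i=\eta-g(0)-J_i+\rho_i,\qquad0\le\rho_i\le2\|\mathcal Ez_i\|^2 .$$

Given $s_i$, the terms of $\mathcal Ez_i$ with $j\ne i$ are independent and centered, with second moments at most $\eta^2/n$. The term $j=i$ has norm at most $\eta^{3/2}$. Hence $\mathbf E\|\mathcal Ez_i\|^2\le C\eta^2$, and

$$\sum_i\rho_i^2\le4\eta\|\mathcal E\|^2\sum_i\|\mathcal Ez_i\|^2=o_P(n\eta^3).$$

Now write

$$\sum_iJ_i^2=\sum_{i\ne j}g_{ij}^2+\sum_{i,j,l\text{ distinct}}g_{ij}g_{il}.$$

The $g_{ij}$ for distinct unordered pairs are pairwise independent. So the first sum has mean $n(n-1)v$ and variance at most $2n^2\eta^4v$, and $\mathbf E[n\bar J^2]\le2nv$.

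In the square of the second sum, a product has mean zero if some index occurs only once. This leaves $O(n^3)$ products on three indices, each of mean at most $v^2$ in absolute value. It also leaves $O(n^4)$ four-cycles, each of mean $\sum_w\hat g(w)^4\le\|g\|_1^2v$. Since $n\eta\to\infty$, the second sum is $o_P(n^2v)$. Altogether,

$$V_n=(1+o_P(1))\,n^2v,\qquad n^2v\asymp n^{3\theta-2}.$$

Finally, $\delta_i=e^{-(1-h_i)t^2/2}-e^{-t^2/2}$. This equals $h_iu$, with $u=\frac12t^2e^{-t^2/2}$, plus a function of $h_i$ whose Lipschitz constant on $[0,\max_jh_j]$ tends to zero. The shift is therefore $n^{-1/2}V_n(u\otimes u'+o_P(1))$. The exponent $3\theta-5/2$ changes sign at $\nu=d/10$. Apply (R1) to (R3), using subsequences at equality. □

### 4.4. Centering by Power Sums

Rescaling a residual corrects only its variance. To correct its whole distribution, we use the fact that every cumulant is determined by power sums of one row of $S$. Define vectors $p_1,p_2,\ldots\in\mathbb R^n$ by

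$$p_1(i)=h_i,\qquad p_l(i)=\sum_{j\ne i}S_{ij}^{\,l}\quad(l\ge2).$$

Give the entrywise product $p_{l_1}\cdots p_{l_a}$ the *weight* $l_1+\dots+l_a$. The empty product is $\mathbf 1$. The test of order $N$ has three steps:

(1) List all products of weight at most $N$, together with the coordinate vectors of the locations where $h_i>\sqrt{\bar h}$.

(2) Let $\Pi$ project onto the orthogonal complement of this list.

(3) Compute the smoothing residuals, and reject if $n^{-1}\operatorname{tr}(P\Pi P'\Pi)>\hat c_\alpha$.

THEOREM 4.8. *Assume the model of Section 3.1, with arbitrary locations and kernels, and with $\tau,\tau'$ and the noise laws unknown. Suppose only that $\bar h\to0$ and $\bar h'\to0$. Then the test of order $N=\lceil\log n\rceil$ has the following properties.*

(a) *It is exact.*

(b) *It agrees with the oracle test with probability tending to one, under the null and under any contiguous sequence of laws for $(f,\epsilon,f',\epsilon')$.*

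(c) *Its power tends to one if the pairs $(\epsilon_i,\epsilon_i')$ are iid from a fixed dependent law.*

In the correctly specified Gaussian model, $\bar h$ is the mean squared error of the posterior mean. The hypothesis is then exactly consistency in mean square.

PROOF. At most $n\sqrt{\bar h}$ locations have $h_i>\sqrt{\bar h}$. The products of weight $l$ correspond to the partitions of $l$, of which there are at most $e^{\pi\sqrt{2l/3}}$. So $\Pi$ has rank $n-q$ with

$$q\le n\sqrt{\bar h}+e^{O(\sqrt{\log n})}=o(n).$$

By (4), the right side of (3) tends to zero. It remains to bound the shift.

Write $\Delta_i=-h_i\epsilon_i+\xi_i$, where $\xi_i=-\sum_{j\ne i}S_{ij}\epsilon_j+((I-S)f)_i$ is independent of $\epsilon_i$. Its cumulants are

$$\operatorname{cum}_2(\xi_i)=\big(p_2+\tau(p_1-p_1^2-p_2)\big)(i),\qquad\operatorname{cum}_l(\xi_i)=(-1)^l\operatorname{cum}_l(\epsilon_1)\,p_l(i)\quad(l\ge3).$$

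By the moment-cumulant formula, the vector $(\mathbf E\xi_i^l)_i$ is a linear combination of products of weight at most $l$. For each $t$, the same is then true of

$$\mathbf E\big[e^{\mathrm it\epsilon_i}\Delta_i^l\big]=\sum_{a=0}^l\binom la(-h_i)^a\,\mathbf E\big[\epsilon_1^ae^{\mathrm it\epsilon_1}\big]\,\mathbf E\xi_i^{l-a}.$$

Consequently, $\Pi$ annihilates the sum in the Taylor expansion

$$\delta_i(t)=\sum_{l=1}^N\frac{(\mathrm it)^l}{l!}\mathbf E\big[e^{\mathrm it\epsilon_i}\Delta_i^l\big]+\rho_i(t),\qquad|\rho_i(t)|\le\frac{|t|^{N+1}\,\mathbf E|\Delta_i|^{N+1}}{(N+1)!}.$$

The variable $\Delta_i$ is a linear combination of independent sub-Gaussian variables, so (4) gives $\mathbf E|\Delta_i|^l\le(Clh_i)^{l/2}$. Also $\|t^l\|_{L^2(\omega)}\le(Cl)^{l/2}$ and $l!\ge(l/e)^l$. Taking $l=N+1$, the powers of $l$ cancel, and

$$\|\rho_i\|^2\le(Ch_i)^{N+1}\tag{10}$$

with $C$ independent of $N$. Since $\Pi$ also annihilates the coordinates where $h_i>\sqrt{\bar h}$,

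$$|\Pi\delta|^2\le n\big(C\sqrt{\bar h}\big)^{N+1}\to0 .$$

Because $|\delta'|\le2\sqrt n$, the shift has norm at most $2|\Pi\delta|$. Rule (R1) gives (a), and gives (b) under the null. An event whose null probability vanishes also has vanishing probability under contiguous laws, which completes (b).

For (c), Equation (4) gives $|r-\epsilon|^2+|r'-\epsilon'|^2=o_P(n)$, and $\mathbf E|(I-\Pi)e|^2\le q=o(n)$. Neither bound uses the null. Hence

$$n^{-1/2}[\phi(r),\phi'(r')]_\Pi=\frac1n\sum_ie_i\otimes e_i'+o_P(1)\to\mathbf E[e_1\otimes e_1'].$$

The limit is the joint characteristic function minus the product of the marginal ones, so it is nonzero. Thus $T_\Pi\to\infty$ in probability, while $\hat c_\alpha\le2/\alpha$. □

Multiplying $k$ by a positive constant preserves the hypotheses. By (b) and a union bound, the working noise variances may therefore be chosen from a fixed finite list in any data-dependent way.

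The number of directions removed cannot stay bounded.

PROPOSITION 4.9. *For each fixed $q$, there are correctly specified Gaussian models with $\bar h\to0$ in which the test on smoothing residuals collapses for every centering of rank at least $n-q$.*

PROOF. Take $\ell=\ell'$, and let $K=K'$ be block diagonal with blocks of ones. Use the block sizes $j,\dots,j+q$, each for an asymptotically equal share of the observations, and put leftover observations in blocks of size one. A block of size $l$ has leverage $1/(l+1)$.

The $q+1$ corresponding functions $\mu_i=e^{-(1-h_i)t^2/2}$ are linearly independent. So $G(\mu)$ has $q+1$ eigenvalues of at least $a_jn$, for some $a_j>0$ and all large $n$. By interlacing, $\|\Pi G(\mu)\Pi\|\ge a_jn$, and by (1) the shift has norm at least $a_j\sqrt n$. Let $j\to\infty$ slowly enough that this diverges, and apply (R2). □

## 5. EXAMPLES

### 5.1. Spatial Data

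Suppose that both variables have the same exponential covariance, so $\nu=1/2$. The product condition $\nu>d/2$ then fails in every dimension. Nevertheless, at nonuniform locations the standard test is exact on a line and in the plane. It is liberal in three dimensions, which includes two of space and one of time, and it collapses in four or more. With Gaussian noise and uniform locations on a torus, the critical dimension is five. The test of Theorem 4.8 is exact in all dimensions.

A low order often suffices. In the setting of Theorem 4.5 with $k=k'$ and $N$ fixed, Lemma 4.6 and (10) bound the shift by $Cn^{1/2-(N+1)(1-\theta)}$. The test of order $N$ is therefore exact whenever $\nu>d/(4N+2)$. For the exponential covariance, the seven vectors

$$\mathbf 1,\quad p_1,\quad p_1^2,\quad p_2,\quad p_1^3,\quad p_1p_2,\quad p_3$$

cover every $d\le6$.

### 5.2. Time Series Data

Let $X$ and $Y$ be independent copies of a centered stationary Gaussian AR(1) process with nonzero coefficient, each observed with standard normal noise. Suppose that each day is missing from both records, independently and with a fixed probability in $(0,1)$. Take $\ell=\ell'$. The raw covariance matrix has bounded norm and constant diagonal, so by Theorem 4.4 the test on the raw data does not collapse.

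Now smooth with the true covariance, so that $h_i=\operatorname{Var}(f(s_i)\mid X)$. Put $h^\circ=\operatorname{Var}(f(s_i)\mid X_i)<1$, which bounds every $h_i$. If the next day is observed, then $h_i\le h^\circ-2c$ for some $c>0$. If no other day within distance $j$ is observed, the Markov property gives

$$h_i\ge\operatorname{Var}\big(f(s_i)\mid X_i,f(s_i-j),f(s_i+j)\big)\ge h^\circ-c$$

for a large fixed $j$. Both patterns have positive limiting frequency almost surely. So $V_n$ has order $n$, and the test collapses. Any positive rate of missing days has this effect in a long enough record.

## 6. CONCLUSION

Smoothing two variables at the same locations gives their residuals a common pattern of distributions, and HSIC can detect it. We characterized when this invalidates the test for Gaussian residuals and found its exact onset for Matérn fields. The pattern lies, up to a negligible error, in a small subspace that can be computed from the smoother. Once that subspace is projected out, consistency of the regressions suffices for a test with the oracle's level and local power.

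The results are asymptotic, and they concern one regression per variable, fixed HSIC bandwidths, and permutation calibration. Theorem 4.8 assumes that the covariance of each field is known up to scale. It does not cover learned length scales, or a rough component shared by both variables.
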